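\documentclass[a4paper,11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{de}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bp}{\bar p}

\title{Disjoint cycles and the exact error of the Bethe approximation\\ for random-cluster models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bethe approximation of a partition function is exact on trees. Watanabe and Fukumizu introduced two graph polynomials in order to learn how its error on other graphs depends on their topology.

We answer this question exactly for the random-cluster model, or multivariate Tutte polynomial, with cluster weight $0<q<1$. Let $\nu(G)$ be the largest number of node-disjoint cycles of a graph $G$. As the edge weights and fields vary, the ratio of the true partition function to its Bethe approximation fills the interval between $q^{\nu(G)}$ and $1$. The same invariant gives the optimal bound on the integrated error of the marginals, also for ordinary percolation. The proof uses a $q$-analogue of the Watanabe--Fukumizu polynomial $\omega_G$. We also show that the corresponding formula fails for Potts models with $q\ge3$ states.
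\end{abstract}

\section{Introduction}

The partition function $Z$ of a model on a graph is a sum of exponentially many terms, and in practice it has to be approximated. A standard choice is the Bethe approximation $Z_B$, which is computed by loopy belief propagation (LBP) \cite{YFW}. It is exact when the graph has no cycle.

For a general graph, the loop series of Chertkov and Chernyak \cite{CC} writes $Z/Z_B$ as a sum over subgraphs. Watanabe and Fukumizu \cite{WF09,WF11} turned this series into a graph polynomial $\theta_G(\beta,\xi)$, with the aim of reading the accuracy of LBP from the topology of $G$. They showed that $\theta_G$ is a relative of the Tutte polynomial, and that at $\xi=\sqrt{-1}$ it reduces to a polynomial $\omega_G$ of matching type. In its sharpest form their question is the following. What is the worst error on a given graph, and which invariant of the graph determines it?

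Several bounds are known. Ruozzi proved $Z\ge Z_B$ for attractive binary models and ferromagnetic Potts models \cite{R12,R13}. Weller and Jebara \cite{WJ} proved $Z\le 2^kZ_B$ for binary models when the removal of $k$ nodes leaves a forest. For the permanent, the optimal bounds in terms of size and of girth are due to Anari and Rezaei \cite{AR} and to Dong and Jain \cite{DJ}. For the random-cluster model, the limit of the free energy on regular graphs of large girth was found by Bencs and Csikv\'ari for forests \cite{BC} and by Bencs, Borb\'enyi and Csikv\'ari for $q\ge2$ \cite{BBC}. The recent preprint \cite{All} treats locally tree-like graphs for all $q\ge0$. These results are one-sided, asymptotic, or sharp only for special graphs.

In this paper we determine the worst error on every graph for the random-cluster model with $0<q<1$. In the variables of $\theta_G$ this is the range $\xi^2=q-1\in(-1,0)$, which ends at $\xi=\sqrt{-1}$. Writing $\nu(G)$ for the largest number of node-disjoint cycles, we prove
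\begin{equation}\label{main}
 q^{\nu(G)}\le \frac{Z}{Z_B}\le 1 ,
\end{equation}
and we show that neither bound can be improved for any $G$. There is no assumption on the degrees or on the strength of the interactions.

The main point is the left inequality. To prove it we introduce a polynomial $\Omega_G$ with two expansions. The first is a signed sum over disjoint trees, and shows that $Z_B\le\Omega_G$. The second is a positive sum over percolation clusters, and differs from $Z$ only at clusters which span a cycle. Counting such clusters is an idea of \cite{BBC}, where $Z$ is compared with the true partition function of a binary model for $q\ge2$. We also prove the right inequality, so that the range is completely determined. Its high-temperature case is elementary \cite[Lemma 2.1]{BBC}, and its analogue for the number of forests of a regular graph was proved by Wu, Lu and Dong \cite{WLD}.

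Section 5 shows that the worst ratio is not always $q^{\nu(G)}$ for integers $q\ge3$. We do not settle the range $1<q\le2$, which contains the Ising model.

\section{Random-cluster model and LBP algorithm}

This section fixes the notation and describes the algorithm. Except in section 5 we assume $0<q\le1$, and we put $r:=1-q$.

\subsection{Random-cluster model}

Let $G=(V,E)$ be a finite graph without loop edges. Parallel edges are allowed, and two parallel edges form a cycle. Each edge has a parameter $p_e\in[0,1)$ and each node has a field $a_i\in[0,1]$. We put
\[
 \bp_e:=1-p_e,\qquad y_e:=1/\bp_e,\qquad w_e:=y_e-1,\qquad x_e:=1-r\bp_e=p_e+q\bp_e .
\]
A set as an argument means a product, so that $a(S)=\prod_{i\in S}a_i$ and $w(A)=\prod_{e\in A}w_e$. The edge set of the induced subgraph $G[S]$ is $E(S)$. For disjoint node sets $S$ and $T$, $\bp(S,T)$ is the product of $\bp_e$ over the edges between them.

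Let $\E_S$ denote the expectation over a random set $A\subset E(S)$ which contains each edge $e$ independently with probability $p_e$. The node sets of the components of $(S,A)$ are called clusters, and $k(A)$ is their number. A product over $C$ runs over the clusters unless stated otherwise. The partition function of the random-cluster model \cite{FK} is
\begin{equation}\label{Z}
 Z:=\E_V\prod_C\bigl(1-r\,a(C)\bigr).
\end{equation}
For $a\equiv1$ it equals $\E_V\,q^{k(A)}$, the multivariate Tutte polynomial up to normalization. For an integer $q\ge2$, formula (\ref{Z}) would be the partition function of the Potts model with edge weights $\bp_e+p_e\delta_{\sigma\sigma'}$ and node weights $(1,a_i,\dots,a_i)$.

The associated probability measure is obtained as follows. Mark each node $i$ independently with probability $1-a_i$, and give the weight $q$ to each cluster without a mark. The true marginal $P_i$ is the probability that the cluster of $i$ has a mark. Differentiating (\ref{Z}) gives
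\begin{equation}\label{dZ}
 a_i\frac{\partial}{\partial a_i}\log Z=-\frac rq\,(1-P_i).
\end{equation}

\subsection{Loopy belief propagation algorithm}

For the Potts model, LBP preserves messages of the form $(1,\pi,\dots,\pi)$, and the resulting formulas make sense for real $q$; see for example \cite{DMS}. There is a number $\pi_{i,e}$ for each node $i$ and each edge $e$ at $i$. Define
\[
 m_e(\pi):=\frac{\bp_e(1-r\pi)+p_e\pi}{1-r\bp_e\pi}=\bp_e+\frac{p_ex_e\pi}{1-r\bp_e\pi}.
\]
A product over $f=ij$ runs over the edges $f$ at $i$, with $j$ the other end.
\begin{enumerate}
\item Initialization: put $\pi_{i,e}=0$ for all $i$ and $e$.
\item Message passing: iterate
\begin{equation}\label{BP}
 \pi_{i,e}\leftarrow a_i\prod_{f=ij,\ f\ne e}m_f(\pi_{j,f}),
\end{equation}
and denote the limit again by $\pi_{i,e}$.
\item Output: with $\pi_i:=a_i\prod_{f=ij}m_f(\pi_{j,f})$, the beliefs and the Bethe approximation are
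\[
 b_i:=\frac{1-\pi_i}{1-r\pi_i},\qquad Z_B:=\frac{\prod_{i\in V}Z_i}{\prod_{e\in E}Z_e},
\]
where, for $e=ij$,
\begin{align*}
 Z_i&:=(1-r\pi_i)\prod_{f=il}(1-r\bp_f\pi_{l,f}),\\
 Z_e&:=\bp_e(1-r\pi_{i,e})(1-r\pi_{j,e})+p_e(1-r\pi_{i,e}\pi_{j,e}).
\end{align*}
\end{enumerate}
The function $m_e$ is a power series with nonnegative coefficients, and $m_e(1)=1$. Hence the messages increase to the least fixed point with entries in $[0,1]$. For $q=1$ this is the message passing method for percolation \cite{KNZ}.

If all $a_i<1$, this fixed point $\pi$ is the only one with entries in $[0,1]$. Indeed, suppose $\pi'\ge\pi$ is another. By convexity, the update does not decrease any entry of $\pi+u(\pi'-\pi)$ for $u\ge1$. This is impossible at the first $u$ for which an entry reaches $1$. The next lemma shows in particular that $Z_B$ for general fields is the limit of this unambiguous case.

\begin{lem}\label{lemder}
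Replace the fields $a$ by $sa$, where $0\le s\le1$. Then $Z_B$ is continuous in $s$, equals $1$ at $s=0$, and for $0<s<1$ satisfies
\begin{equation}\label{dZB}
 s\frac{d}{ds}\log Z_B=-\sum_i\frac{r\pi_i}{1-r\pi_i}=-\frac rq\sum_i(1-b_i).
\end{equation}
\end{lem}

\begin{proof}
The iterates of (\ref{BP}) are power series in $s$. Their coefficients are nonnegative, increase with the iteration, and have sum at most $1$. So the limit is continuous on $[0,1]$, differentiable on $[0,1)$, and zero at $s=0$.

Regard $Z_B$ as a function of the fields and of independent variables $\pi_{j,e}$. For $e=ij$, the variable $\pi_{j,e}$ occurs only in $Z_i$ and in
\[
 Z_e=(1-r\bp_e\pi_{j,e})\bigl(1-r\pi_{i,e}m_e(\pi_{j,e})\bigr).
\]
When the other variables are at the fixed point, $Z_i/Z_e$ does not depend on $\pi_{j,e}$. Thus only the explicit dependence of $Z_i$ on $a_i$ contributes to the derivative, which gives (\ref{dZB}).
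\end{proof}

\section{Derivation of the tree expansion}

In this section we expand $Z$ over disjoint connected subgraphs, keep only the trees, and study the polynomial which remains.

\subsection{Expansion of the partition function}

We begin with two sign rules. Both come from contraction and deletion, and the second is classical \cite{SS}. Loop edges are allowed in this lemma.

\begin{lem}\label{lemsign}
\textup{(a)} Let $H$ be a connected graph with edge weights $y_e\ge1$, and let $D$ be a nonempty set of its nodes. Then
\[
 M(H,D):=\sum_{A:\ D\text{ lies in one cluster}}y(A)(-r)^{k(A)-1}\ \ge0 .
\]
\textup{(b)} Let $\Gamma$ be a graph with $n\ge1$ nodes and edge weights $p_e\in[0,1]$. Then
\[
 J(\Gamma):=(-1)^{n-1}\sum_{A:\ k(A)=1}\ \prod_{e\in A}(-p_e)\ \ge0 .
\]
\end{lem}

\begin{proof}
We use induction on the number of edges.

(a) A loop edge contributes a factor $1+y_e$. If $e$ is neither a loop nor a bridge, then $M(H,D)=M(H\backslash e,D)+y_eM(H/e,D)$, and both graphs are connected. The remaining case is a tree. There $M(H,D)$ is the product of $y_e$ over the smallest subtree containing $D$, times the product of $y_e-r$ over the other edges.

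(b) A loop edge contributes a factor $1-p_e$. For any other edge, $J(\Gamma)=J(\Gamma\backslash e)+p_eJ(\Gamma/e)$. Without edges, $J$ is $0$ or $1$.
\end{proof}

A \emph{packing} is a set of node-disjoint connected subgraphs $H=(V_H,E_H)$ of $G$. The subgraphs need not be induced, and single nodes are allowed. Put
\[
 z_i:=a_i\prod_{e\ni i}\bp_e,\qquad
 \kappa(H):=w(E_H)\sum_{A\subset E_H}y(A)(-r)^{k(A)-1},
\]
where clusters are counted in $V_H$. Lemma \ref{lemsign}(a) with $|D|=1$ gives $\kappa(H)\ge0$. For a tree $T$ we have
\[
 \kappa(T)=t(E_T),\qquad t_e:=w_e(y_e-r)=p_ex_e/\bp_e^{\,2}.
\]

\begin{thm}\label{thmexp}
\begin{equation}\label{exp}
 Z=\sum_{\mathcal P:\ \mathrm{packing}}\ \prod_{H\in\mathcal P}\bigl(-r\,z(V_H)\kappa(H)\bigr).
\end{equation}
\end{thm}

\begin{proof}
Let $\tau$ be any function of node sets. Expand $\prod_C(1-r\,a(C)\tau(C))$, and let $S$ be the union of the clusters at which the second term is chosen. The edges leaving $S$ must be absent from $A$, and the edges of $E(V\setminus S)$ are unconstrained. Since $a(S)\bp(S,V\setminus S)\bp(E(S))=z(S)y(E(S))$, we obtain
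\begin{equation}\label{step1}
 \E_V\prod_C\bigl(1-r\,a(C)\tau(C)\bigr)
 =\sum_{S\subset V}z(S)\,y(E(S))\sum_{A\subset E(S)}w(A)\prod_C\bigl(-r\tau(C)\bigr).
\end{equation}
Next we use the identity
\begin{equation}\label{sprinkle}
 y(E(S))\,w(A)=\sum_{B:\ A\subset B\subset E(S)}w(B)\,y(A).
\end{equation}
For fixed $B$, the sum over $A\subset B$ factorizes over the components of $(S,B)$. Therefore
\begin{equation}\label{step2}
 y(E(S))\sum_{A\subset E(S)}w(A)(-r)^{k(A)}=\sum_{\mathcal P\text{ with node set }S}\ \prod_{H\in\mathcal P}\bigl(-r\kappa(H)\bigr).
\end{equation}
Substitute this in (\ref{step1}) with $\tau\equiv1$.
\end{proof}

Thus $Z$ is a hard-core gas with negative activities. At $q=0$ this structure is familiar from the cluster-popping algorithm for network reliability \cite{GP,GJ}, which suggested (\ref{sprinkle}).

\subsection{Truncation to trees}

\begin{de}
Let $\Omega_G$ be the sum (\ref{exp}) restricted to the packings which consist of trees.
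\end{de}

The next theorem compares $\Omega_G$ with the output of LBP. Its proof follows the path-tree argument for the matching and independence polynomials \cite{Godsil,SS}.

\begin{thm}\label{thmtree}
$Z_B\le\Omega_G$.
\end{thm}

\begin{proof}
For $U\subset V$, let $\Omega(U)$ be the same sum over the packings of trees inside $U$, with the $z_i$ unchanged. For $i\in U$, classifying the packings by the tree containing $i$ gives
\begin{equation}\label{rec}
 \Omega(U)=\bigl(1-r\rho_i(U)\bigr)\Omega(U-i),\qquad
 \rho_i(U):=\sum_{T:\ i\in V_T\subset U}z(V_T)\,t(E_T)\frac{\Omega(U\setminus V_T)}{\Omega(U-i)} .
\end{equation}
We show by induction on $|U|$ that $\Omega(U)>0$ and
\begin{equation}\label{rho}
 \rho_i(U)\le\pi_i,\qquad\quad \rho_i(U)\le\bp_e\pi_{i,e}\quad\text{if }e=ij\text{ and }j\notin U .
\end{equation}

Put $g_{j,f}:=1/(1-r\bp_f\pi_{j,f})$. Root a tree $T$ of (\ref{rec}) at $i$, and remove its nodes from $U$ one at a time, each after its parent. When $j\ne i$ is removed, the other end of its parent edge $f(j)$ has already gone. By induction, this removal multiplies $\Omega$ by at most $g_{j,f(j)}$. So the term of $T$ in $\rho_i(U)$ is at most
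\[
 z_i\prod_{j\in V_T,\ j\ne i}t_{f(j)}\,g_{j,f(j)}\,z_j .
\]
Let $\sigma^{d}_{i,e}$ be the sum of these quantities over all trees of $G$ which are rooted at $i$, avoid $e$, and have height less than $d$. Thus $\sigma^0_{i,e}=0$. Splitting a tree at its root, and forgetting that the branches are disjoint, we get
\[
 \sigma^{d+1}_{i,e}\le z_i\prod_{f=ij,\ f\ne e}\bigl(1+t_fg_{j,f}\sigma^d_{j,f}\bigr).
\]
Since $\bp_f(1+t_fg_{j,f}\,\bp_f\pi_{j,f})=m_f(\pi_{j,f})$, the fixed point equation and induction on $d$ give $\sigma^d_{i,e}\le\bp_e\pi_{i,e}$. This proves the second bound of (\ref{rho}). The same splitting with no edge excluded proves the first. Finally $\Omega(U)\ge q\,\Omega(U-i)>0$ by (\ref{rec}), and the induction is complete.

Now replace $a$ by $sa$. The polynomial $\Omega_G$ is affine in each $a_i$, so (\ref{rec}), (\ref{rho}) and Lemma \ref{lemder} give
\[
 s\frac d{ds}\log\Omega_G=-\sum_i\frac{r\rho_i(V)}{1-r\rho_i(V)}\ \ge\ s\frac d{ds}\log Z_B .
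\]
Both $\Omega_G$ and $Z_B$ equal $1$ at $s=0$, and the assertion follows by integration.
\end{proof}

\subsection{Expansion of $\Omega_G$ over clusters}

We now undo the expansion of Theorem \ref{thmexp}, starting from the truncated sum. This is the key step.

\begin{thm}\label{thmcluster}
Let $0<q<1$. There are numbers $\tau(C)\in[0,1]$, depending only on $q$ and the weighted graph $G[C]$, such that $\tau(C)=1$ if $G[C]$ has no cycle, and
\begin{equation}\label{cluster}
 \Omega_G=\E_V\prod_C\bigl(1-r\,a(C)\tau(C)\bigr).
\end{equation}
\end{thm}

We first explain why this is useful. The terms discarded in passing from $Z$ to $\Omega_G$ have both signs, and they overlap in many ways. Formula (\ref{cluster}) says that their whole effect is to raise the weights of the clusters which span a cycle, never beyond $1$. Clusters are disjoint, and this is how $\nu(G)$ enters.

\begin{proof}[Proof of Theorem \ref{thmcluster}]
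For $S\subset V$ define
\[
 \varphi(S):=\bp(E(S))\sum_{\mathcal P\text{ with node set }S}\ \prod_{H\in\mathcal P}\bigl(-r\kappa(H)\bigr),
\]
and define $\varphi_0(S)$ in the same way with packings of trees. Then
\begin{equation}\label{Omphi}
 \Omega_G=\sum_Sz(S)\,y(E(S))\,\varphi_0(S).
\end{equation}

For a packing $\mathcal P$, let $\Gamma_{\mathcal P}$ be the graph whose nodes are the members of $\mathcal P$ and whose edges are the edges of $G$ joining different members. If $\mathcal P$ has node set $S$, then
\[
 \bp(E(S))=\prod_{H\in\mathcal P}\bp(E(V_H))\sum_{F\subset E_{\Gamma_{\mathcal P}}}\ \prod_{e\in F}(-p_e).
\]
Group the members of $\mathcal P$ according to the components of $F$. This gives
\begin{equation}\label{cumulant}
 \varphi(S)=\sum_{\text{partitions of }S}\ \prod_{\text{blocks }C}\bigl(-r\,u(C)\bigr),
\end{equation}
where
\begin{equation}\label{u}
 u(C):=\sum_{\mathcal P\text{ with node set }C}r^{|\mathcal P|-1}J(\Gamma_{\mathcal P})\prod_{H\in\mathcal P}\kappa(H)\,\bp(E(V_H)).
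\end{equation}
The same formula holds for $\varphi_0$, with the sum $u_0(C)$ of those terms of (\ref{u}) in which $\mathcal P$ consists of trees. By the two parts of Lemma \ref{lemsign}, every term of (\ref{u}) is nonnegative. Hence
\[
 0\le u_0(C)\le u(C),
\]
and $u_0(C)=u(C)$ if $G[C]$ has no cycle.

On the other hand, (\ref{step2}) says that $\varphi(S)=\sum_{A\subset E(S)}w(A)(-r)^{k(A)}$. So (\ref{cumulant}) also holds with $u(C)$ replaced by
\[
 c(C):=\sum_{A\subset E(C),\ k(A)=1}w(A).
\]
As $r\ne0$, the relations (\ref{cumulant}) determine $u$ by induction on $|S|$. Therefore $u=c$.

Put $\tau(C):=u_0(C)/c(C)$, and $\tau(C):=1$ if $c(C)=0$. Then $u_0=\tau c$, and
\[
 \varphi_0(S)=\sum_{A\subset E(S)}w(A)\prod_C\bigl(-r\tau(C)\bigr).
\]
Now (\ref{Omphi}) and (\ref{step1}) give (\ref{cluster}).
\end{proof}

\subsubsection*{Example 1}

Let $G$ be a cycle of length $\ell$, with $p_e=p$ and $a\equiv1$. The function $m$ is convex, with $m(1)=1$ and $m'(1)=p/x<1$. Hence LBP converges to $\pi\equiv1$, and
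\[
 Z=x^\ell-rp^\ell,\qquad Z_B=x^\ell,\qquad \Omega_G=x^\ell+p^\ell(1-x^\ell).
\]
As $p$ goes from $0$ to $1$, the ratio $Z/Z_B=1-r(p/x)^\ell$ goes continuously from $1$ to $q$.

\section{Bound by the number of disjoint cycles}

We first show that the beliefs always exceed the true marginals. Together with section 3, this determines the error of the partition function and of the marginals.

\subsection{Comparison of marginals}

For disjoint $X,W\subset V$ put
\[
 Q(X,W):=\E_W\prod_C\bigl(1-r\,\bp(C,X)\bigr).
\]
This is the partition function of $G[W]$ with the fields $\bp(i,X)$. For $R\subset V\setminus X$ and $W=V\setminus(X\cup R)$ put
\[
 N_X(R):=a(W)\,\bp(W,R)\,Q(X,W)\ \E_R\prod_C\bigl(1-a(C)\bigr),
\]
and put $N_X(R):=0$ if $R$ meets $X$. We have
\begin{equation}\label{Sigma}
 \Sigma_X:=\sum_RN_X(R)=\E_{V\setminus X}\prod_C\bigl(1-r\,a(C)\bp(C,X)\bigr)>0 .
\end{equation}
To see this, write each factor on the right as $(1-a(C))+a(C)(1-r\bp(C,X))$, and let $R$ be the union of the clusters at which the first term is chosen.

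Let $\mu_X:=N_X/\Sigma_X$, a probability distribution of $R$. Under $\mu_\emptyset$, the set $R$ is the union of the marked clusters, so $P_i=\mu_\emptyset(i\in R)$.

\begin{lem}\label{lemmix}
Let $j\notin X$. The restriction of $\mu_X$ to the event $j\notin R$ is a linear combination, with nonnegative coefficients, of the distributions $\mu_{X\cup S}$ with $j\in S\subset V\setminus X$.
\end{lem}

\begin{proof}
Let $j\in W\subset V\setminus X$, put $h_i:=\bp(i,X)\in(0,1]$, and let $C_j$ denote the cluster of $j$. Repeat the proof of Theorem \ref{thmexp} for $Q(X,W)$, but keep the factor $1-rh(C_j)$ unexpanded and always include $C_j$ in the chosen set. Then $j$ belongs to a member $H$ of the packing. Put $S=V_H$.

In $G[W]$, the weight $z_i$ is the product of $\bp_e$ over the edges from $i$ to $X\cup W$. This does not change when $S$ is moved from $W$ to $X$. So, by Theorem \ref{thmexp}, the other members of the packing sum to $Q(X\cup S,W\setminus S)$. We get
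\begin{equation}\label{Qexp}
 Q(X,W)=\sum_{j\in S\subset W}\alpha(S)\,\bp(S,W\setminus S)\,Q(X\cup S,W\setminus S),
\end{equation}
where
\[
 \alpha(S):=h(S)\,\bp(E(S))^2\sum_{\substack{H\text{ connected}\\ V_H=S}}w(E_H)\sum_{A\subset E_H}y(A)(-r)^{k(A)-1}\Bigl(\frac1{h(C_j)}-r\Bigr)
\]
does not depend on $W$. Since
\[
 \frac1{h(C_j)}-r=q+\sum_{\emptyset\ne D\subset C_j}\ \prod_{i\in D}\Bigl(\frac1{h_i}-1\Bigr),
\]
the inner sum is a nonnegative combination of the numbers $M(H,D\cup\{j\})$. Thus $\alpha(S)\ge0$. Substituting (\ref{Qexp}) in the definition of $N_X$, we obtain for all $R\not\ni j$
\[
 N_X(R)=\sum_{j\in S\subset V\setminus X}\alpha(S)\,a(S)\,\bp\bigl(S,V\setminus(X\cup S)\bigr)\,N_{X\cup S}(R).\qedhere
\]
\end{proof}

\begin{lem}\label{lemone}
Let $j\notin X$ and $\bp(j,X)\le h\le1$. Let $\sigma$ be the mean of $a_j\bp(j,R)$ under $\mu_{X+j}$. Then
\[
 \mu_X(j\notin R)\ge\frac{(1-rh)\sigma}{1-rh\sigma}.
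\]
\end{lem}

\begin{proof}
For $j\in W$ and any function $\gamma$ of node sets,
\begin{equation}\label{root}
 \E_W\prod_{C\not\ni j}\bigl(1-r\gamma(C)\bigr)=\E_{W-j}\prod_C\bigl(1-r\gamma(C)\bp(C,j)\bigr),
\end{equation}
because the clusters of $G[W-j]$ are joined to $j$ independently. In particular, $\Sigma_{X+j}$ is the right side of (\ref{Sigma}) with the factor of $C_j$ replaced by $1=(1-a(C_j))+a(C_j)$.

The first of these two terms contributes $\sum_{R\ni j}N_X(R)$. By (\ref{root}) again, the second contributes $\sum_{R\not\ni j}N_X(R)$ with $Q(X,W)$ replaced by $Q(X+j,W-j)$, and this equals $\sigma\Sigma_{X+j}$. Moreover $\bp(C_j,X)\le h$, so $Q(X,W)\ge(1-rh)Q(X+j,W-j)$. Therefore
\[
 \sum_{R\ni j}N_X(R)=(1-\sigma)\Sigma_{X+j},\qquad
 \sum_{R\not\ni j}N_X(R)\ge(1-rh)\sigma\Sigma_{X+j},
\]
and the assertion follows.
\end{proof}

\begin{lem}\label{lemmarg}
$P_i\le b_i$ for every node $i$.
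\end{lem}

\begin{proof}
Let $F$ be a set of edges between $X$ and $V\setminus X$, and let $j(f)$ be the end of $f\in F$ outside $X$. Let $\chi_F(R)$ be the product of $\bp_f$ over the $f\in F$ with $j(f)\in R$. We claim that its mean satisfies
\begin{equation}\label{claim}
 \mu_X[\chi_F]\ge\prod_{f\in F}m_f(\pi_{j(f),f})=:m(F).
\end{equation}
We use induction on $|V\setminus X|$, and for fixed $X$ on $|F|$. The case $F=\emptyset$ is trivial. Take $f\in F$, and put $j=j(f)$ and $F'=F-f$. Then
\[
 \chi_F=\bigl(\bp_f+p_f1_{j\notin R}\bigr)\chi_{F'} .
\]
By induction $\mu_X[\chi_{F'}]\ge m(F')$. For $S\ni j$ we also have $\mu_{X\cup S}[\chi_{F'}]\ge m(F')$, because the edges ending in $S$ contribute $1$ and every factor of $m(F')$ is at most $1$. Lemma \ref{lemmix} now gives
\[
 \mu_X[\chi_F]\ge\bigl(\bp_f+p_f\,\mu_X(j\notin R)\bigr)m(F').
\]
Apply the induction hypothesis to $X+j$ and the edges from $j$ to $V\setminus(X+j)$. These do not include $f$, so $\sigma\ge\pi_{j,f}$ in Lemma \ref{lemone}. That lemma with $h=\bp_f$ yields $\bp_f+p_f\mu_X(j\notin R)\ge m_f(\pi_{j,f})$, which proves (\ref{claim}).

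Finally use Lemma \ref{lemone} with $X=\emptyset$, $j=i$ and $h=1$. Here $\sigma\ge\pi_i$ by (\ref{claim}), so $1-P_i\ge q\pi_i/(1-r\pi_i)=1-b_i$.
\end{proof}

\subsection{Error of the partition function}

We can now prove the main theorem.

\begin{thm}\label{thmmain}
Let $0<q<1$. For every graph $G$ and all parameters $p$ and $a$,
\begin{equation}\label{sandwich}
 Z\ \le\ Z_B\ \le\ \E_V\prod_{C:\ G[C]\text{ is a tree}}\bigl(1-r\,a(C)\bigr)\ \le\ q^{-\nu(G)}Z .
\end{equation}
If $G$ has a cycle, the set of values of $Z/Z_B$ is exactly the interval $(q^{\nu(G)},1]$. All these values occur with $a\equiv1$.
\end{thm}

\begin{proof}
By (\ref{dZ}) and Lemma \ref{lemder},
\begin{equation}\label{area}
 \log\frac{Z_B}{Z}=\frac rq\int_0^1\sum_i\bigl(b_i(sa)-P_i(sa)\bigr)\frac{ds}s ,
\end{equation}
where the argument indicates the fields. Lemma \ref{lemmarg} gives the first inequality of (\ref{sandwich}). The second follows from Theorems \ref{thmtree} and \ref{thmcluster}, since every factor of (\ref{cluster}) lies in $[q,1]$.

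For the third, fix $A$. If $G[C]$ is not a tree, then it contains a cycle. As clusters are disjoint, at most $\nu(G)$ factors of (\ref{Z}) have been omitted, and each of them is at least $q$. If $\nu(G)\ge1$ the inequality is strict, because nothing is omitted for $A=\emptyset$.

To obtain all the values, take $\nu(G)$ disjoint cycles, with lengths $\ell_1,\ell_2,\dots$. Put $p_e=p$ on their edges, $p_e=0$ elsewhere, and $a\equiv1$. An edge with $p_e=0$ affects neither $Z$ nor $Z_B$. By Example 1,
\[
 Z/Z_B=\prod_{n=1}^{\nu(G)}\bigl(1-r(p/x)^{\ell_n}\bigr),
\]
which runs through $(q^{\nu(G)},1]$ as $p$ runs through $[0,1)$.
\end{proof}

Thus the worst error is not governed by the number of independent cycles. A large wheel has many of them, and its worst error is that of a triangle.

\begin{cor}
Let $0<q<1$.
\begin{enumerate}
\item If $G$ has girth $g$, then $q^{|V|/g}\le Z/Z_B\le1$. The exponent is optimal for disjoint unions of $g$-cycles.
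\item For a sequence of graphs $G_n=(V_n,E_n)$, the error $|V_n|^{-1}\log(Z/Z_B)$ tends to $0$ uniformly in $p$ and $a$ if and only if $\nu(G_n)=o(|V_n|)$.
\end{enumerate}
\end{cor}

\begin{proof}
We have $\nu(G)\le|V|/g$, and the supremum of $|\log(Z/Z_B)|$ is $\nu(G)\log(1/q)$.
\end{proof}

\subsection{Error of the marginals}

Replacing $a$ by $sa$ adds a uniform external field of strength $\log(1/s)$. The next theorem bounds the total error of the beliefs, integrated over this field. It includes ordinary percolation.

\begin{thm}
Let $0<q\le1$. Put $c_q:=q\log(1/q)/(1-q)$ for $q<1$, and $c_1:=1$. For every graph $G$,
\[
 \sup_{p,\,a}\ \int_0^1\sum_{i\in V}\bigl|b_i(sa)-P_i(sa)\bigr|\,\frac{ds}s=c_q\,\nu(G).
\]
\end{thm}

\begin{proof}
For $q<1$ this follows from (\ref{area}), Lemma \ref{lemmarg} and Theorem \ref{thmmain}.

Let $q=1$. For $\pi\in[0,1]$, $m_e(\pi)$ is nonincreasing in $r$. Hence the beliefs at $q=1$ are at most those at any $q<1$. The true marginals are continuous in $q$. Letting $q\to1$ and using Fatou's lemma, we see that the integral is at most $\nu(G)$.

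For the converse, take the weights used in the proof of Theorem \ref{thmmain} and let $p\to1$. On a cycle of length $\ell$ and for $s<1$, the messages $s\bp/(1-sp)$ tend to $0$. So $b_i\to1$, while $P_i\to1-s^\ell$. By Fatou's lemma, each cycle contributes at least $\int_0^1\ell s^{\ell-1}ds=1$ in the limit.
\end{proof}

\section{Potts models with $q\ge3$}

For the ferromagnetic Potts model one has $Z\ge Z_B$ \cite{R13}, and disjoint cycles again produce ratios close to $q^{\nu(G)}$. It is natural to expect (\ref{main}) with both inequalities reversed. We show that this is false, even with the most favorable choice of the fixed point.

Let $q\ge3$ be an integer, let the states be $0,\dots,q-1$, and let $\psi_e=\bp_e+p_e\delta$. There is no field. Let $\log Z_B^*$ be the maximum of the Bethe functional
\[
 \Phi(b)=\sum_e\sum_{\sigma,\sigma'}b_e(\sigma,\sigma')\log\psi_e(\sigma,\sigma')+\sum_iH(b_i)-\sum_eI(b_e)
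\]
over locally consistent beliefs, where $H$ is entropy and $I$ is mutual information.

We use the following standard facts \cite{YFW}. Since all $\psi_e$ are positive, a maximizer comes from a positive fixed point of LBP. If $v_{i,e}$ is the vector which $i$ sends into $e$ at this fixed point, then $Z_B^*=\prod_iZ_i/\prod_eZ_e$ with
\[
 Z_i=\sum_\sigma\prod_{f=ij}(\psi_fv_{j,f})(\sigma),\qquad Z_e=v_{i,e}^{T}\psi_ev_{j,e}.
\]
On a single cycle, this value is the largest eigenvalue of the product of the transfer matrices, since the messages are its positive eigenvectors \cite{Weiss}.

\begin{thm}
For every integer $q\ge3$ there is a ferromagnetic Potts model on a graph with $\nu(G)=1$ such that $Z>qZ_B^*$.
\end{thm}

\begin{proof}
Choose $\ell\ge3$ with $(9/8)^\ell>q-1$. Take a cycle of length $\ell$, the rim, with $p_e=3/4$. Join a hub to every rim node by three parallel spokes with $\bp_e=\varepsilon$. Every cycle meets the rim, and every cycle other than the rim contains the hub. So $\nu(G)=1$. We let $\varepsilon\to0$ and put $\eta:=\varepsilon^{3\ell}$.

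Fixing the state of the hub gives $Z=q\operatorname{tr}T^\ell$, where $T=\operatorname{diag}(1,\varepsilon^3,\dots,\varepsilon^3)\,\psi_{\rm rim}$. The largest eigenvalue $\lambda$ of $T$ tends to $1$. The others are $3(q+3)\varepsilon^3/(16\lambda)$ and, $q-2$ times, $3\varepsilon^3/4$. Hence
\begin{equation}\label{wheelZ}
 Z\ge q\lambda^\ell\bigl(1+(9/8)^\ell\eta+o(\eta)\bigr).
\end{equation}

Now consider a maximizer of $\Phi$. Its value is at least $0$, the value of a constant configuration. The entropy terms are bounded, so the spoke beliefs become diagonal as $\varepsilon\to0$. At a limit point all nodes therefore have the same belief $b$, and $0\le(\ell+1-3\ell)H(b)$. Thus $b$ is a point mass. After permuting the states, all node beliefs tend to the point mass at $0$.

Given the node beliefs, $\Phi$ is strictly concave in each edge belief. So parallel spokes have equal beliefs and equal messages. Let $u_i$ be the vector which the hub sends into a spoke at the rim node $i$, and $v_i$ the vector which $i$ sends back. Normalize them by $u_i(0)=v_i(0)=1$, and put $U_i=\psi_{\rm spoke}u_i$ and $V_i=\psi_{\rm spoke}v_i$.

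Let $\sigma\ne0$. Up to a factor in $[1/16,16]$ coming from the rim, $b_i(\sigma)/b_i(0)$ is the cube of $U_i(\sigma)/U_i(0)$ and $v_i(\sigma)$ is its square. Hence $v_i(\sigma)\to0$. Also $u_i(\sigma)\to0$, since it is a product of $3\ell-1$ ratios $V_j(\sigma)/V_j(0)$. The maximum $M$ of all these $u_i(\sigma)$ and $v_i(\sigma)$ satisfies $M=O((\varepsilon+M)^2)$, so $M=O(\varepsilon^2)$. It follows that
\begin{gather*}
 V_i(\sigma)/V_i(0)=\varepsilon(1+O(\varepsilon)),\qquad u_i(\sigma)=\varepsilon^{3\ell-1}(1+O(\varepsilon)),\\
 U_i(0)=1+(q-1)\eta+o(\eta),\qquad U_i(\sigma)^3=\varepsilon^3+o(\eta).
\end{gather*}

Put $K:=\sum_{\sigma\ne0}\prod_i(V_i(\sigma)/V_i(0))^3=(q-1)\eta+o(\eta)$. The factor of the hub is $(1+K)\prod_iV_i(0)^3$, and that of a spoke at $i$ is $(1+K)V_i(0)$. Together they contribute $(1+K)^{1-3\ell}$ to $Z_B^*$.

The remaining factors form the Bethe value of the rim with node weights $U_i^3$. This is a simple eigenvalue, smooth near $\varepsilon=0$ and homogeneous of degree one in the weights of each node. So it equals $\lambda^\ell(1+3\ell(q-1)\eta+o(\eta))$. Altogether
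\[
 Z_B^*=\lambda^\ell\bigl(1+(q-1)\eta+o(\eta)\bigr).
\]
Comparing with (\ref{wheelZ}), we get $Z>qZ_B^*$ for small $\varepsilon$.
\end{proof}

The example uses an edge with $p(1+(q-1)\bp)>1$, and such a $p$ exists exactly when $q>2$. We conjecture that $Z\le q^{\nu(G)}Z_B$ holds for $1<q\le2$.

\section{Relation to $\theta_G$ and $\omega_G$}

Finally we explain how the above is connected with the polynomials of \cite{WF09}. In this section $p_e=p$ and $a\equiv1$, and we put $\beta:=p/x$.

\subsection{The polynomial $\theta_G$}

Let $\E^\beta$ be the expectation for percolation with parameter $\beta$, and let $n(C)$ be the number of independent cycles of the component $C$ of $(V,A)$. The sum in \cite[Theorem 1]{WF09} is affine in each edge variable. Its value on a connected graph with all edge variables equal to $1$ is computed in \cite[Lemma 3]{WF09}. Together these give
\[
 \theta_G(\beta,\xi)=\E^\beta\prod_C\Bigl((1+\xi^2)^{n(C)-1}+(1+\xi^{-2})^{n(C)-1}\Bigr).
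\]
On the other hand, Euler's relation gives
\[
 Z=q^{|V|-|E|}x^{|E|}\ \E^\beta\prod_Cq^{n(C)},
\]
and the prefactor is the Bethe value of the fixed point $\pi\equiv1$.

For $\xi^2=q-1$, the weight of a component in $\theta_G$ is $q^{n(C)-1}(1+(q-1)^{1-n(C)})$. Thus the same prefactor times $\theta_G$ is the partition function of the binary model with node weights $(1,q-1)$ and edge weights
\[
 \begin{pmatrix}1&\bp\\ \bp&\bp+p/(q-1)\end{pmatrix}.
\]
This is the rank two approximation of \cite{BBC}, and its LBP equations are exactly (\ref{BP}). For $0<q<1$ its cluster weights change sign and grow with $n(C)$ relative to those of $Z$. This is why we used $\Omega_G$ in its place.

\subsection{The limit $\xi\to\sqrt{-1}$}

Watanabe and Fukumizu \cite{WF11} showed that
\begin{equation}\label{omega}
 \omega_G(\beta):=\frac{\theta_G(\beta,\sqrt{-1})}{(1-\beta)^{|E|-|V|}}
 =\sum_{\mathcal M:\ \mathrm{matching}}(-\beta)^{|\mathcal M|}\prod_{i\text{ not covered by }\mathcal M}\bigl(1+(d_i-1)\beta\bigr),
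\end{equation}
where $d_i$ is the degree of $i$. The polynomial $\Omega_G$ is a $q$-analogue of this sum.

\begin{thm}
Fix $\beta\in[0,1)$ and let $q\to0$. Then $q^{-|V|}\Omega_G\to(1-\beta)^{-|V|}\omega_G(\beta)$.
\end{thm}

\begin{proof}
We have $w=q\beta/(1-\beta)$ and $t=w(q+w)=q^2\beta/(1-\beta)^2$. Sum first over the one-node trees. A node which is not covered by a larger tree then receives the factor
\[
 1-rz_i=q\,\frac{1+(d_i-1)\beta}{1-\beta}+O(q^2).
\]
A tree with $n\ge2$ nodes has weight $-t^{n-1}(1+O(q))$, which is $o(q^n)$ unless $n=2$. So only matchings survive, with the weights of (\ref{omega}).
\end{proof}

Bencs and Csikv\'ari \cite{BC} wrote the matching sum (\ref{omega}) as a positive sum over the subgraphs with at most one cycle in each component. Theorem \ref{thmcluster} is the counterpart of their formula for $0<q<1$.

\end{document}
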